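\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathsf{SO}(3)}
\newcommand{\Id}{\mathrm{I}_3}
\newcommand{\T}{^{\intercal}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\e}[1]{\mathrm{e}^{#1}}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\oV}{\overline{\mathcal{V}}}
\newcommand{\oP}{\overline{\Psi}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Tracking Error Bounds\\
for a Quadrotor UAV under Geometric Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
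Formal reach-avoid guarantees for a quadrotor rest on explicit bounds for its
tracking error. Serry, Chang, and Liu obtained such a bound for the geometric
controller with arbitrary positive gains. It holds along solutions that avoid
the singularity of the controller, provided that the reference acceleration is
bounded and the initial attitude error has less energy than a half-turn. We give
a short, self-contained proof of their theorem with the same hypotheses and
constants. One computation for an unforced damped oscillator serves both
control loops, and the geometric estimates follow from the eigenvalues of a
rotation and elementary norm inequalities. The error bound is then the linear
Gr\"onwall--Bellman inequality applied to the variation-of-constants formula.
No nonlinear differential inequality and no case distinction is needed. We also
deduce their well-definedness and reach-avoid theorems, under their conditions
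on the reference trajectory.
\end{abstract}

\section{Introduction}
A quadrotor flying among obstacles is usually steered in two stages: a smooth
reference curve is planned, and a feedback law tracks it \cite{mellinger}. To
certify such a flight, one must know in advance how far the vehicle can stray
from the curve. The stability analysis therefore has to deliver an explicit
error bound.

For the geometric controller of Lee, Leok, and McClamroch \cite{lee-cdc,lee},
exponential stability is stated in \cite[Proposition~3]{lee} under inequalities
that couple the position and attitude gains. The main theorem of Serry, Chang,
and Liu \cite[Theorem~11]{serry} gives a closed-form bound for all positive
gains. It applies to nonsingular solutions with bounded reference acceleration
and a restricted initial attitude energy, and their safety guarantees are
derived from it. Its proof differentiates a translational Lyapunov function
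along the coupled motion. The resulting differential inequality contains a
square root, so it calls for a Bernoulli-type comparison lemma and for a separate
treatment of the zeros of the total Lyapunov function. Its coefficients come
from three computations with the Euler--Rodrigues formula.

Later analyses also differentiate along the coupled motion. Yuan and Liu
\cite{yuan} allow diagonal gain matrices and bound the translational Lyapunov
function on its own. They use Rodrigues' formula and the comparison principle
for a nonlinear inequality of the same type. Lopez \cite{lopez} gives a
streamlined convergence proof for a different, sliding-variable controller. That
proof treats the zeros of a norm with Dini derivatives and takes the velocity
error to be bounded. It does not provide the bound of \cite{serry}.

Here, Lyapunov functions are differentiated only along \emph{unforced} motions,
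and the coupling enters through an integral. This leads to three
simplifications.
\begin{enumerate}
\item The attitude loop and the unforced position loop satisfy the same three
relations. One lemma therefore gives every positivity and decay statement that
is needed.
\item The estimates on $\SO$ require no parametrization. The rate of the attitude
error is bounded by the triangle inequality, and the thrust error by the
minimizing property of an orthogonal projection.
\item The error bound of \cite{serry}, with its exact constants, comes out of a
linear integral inequality.
\end{enumerate}

The theorem belongs to \cite{serry}, and the tools are classical. What we
contribute is the route. The error equations and the Lyapunov functions go back
to \cite{lee-cdc,lee}, and adding a cross term to an energy is a standard device
for mechanical systems \cite{bullo}. Combining variation of constants with an
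integral inequality is Bellman's method \cite{bellman}. The principle behind it,
that an integrable perturbation of linear growth preserves stability, is
familiar from the theory of cascades \cite{panteley}. For aerial vehicles,
variation of constants is applied in \cite[Lemma~3]{franchi} to a cascade whose
coupling does not depend on the driven state. The distance of the relative
rotation from the identity is used to bound the coupling in \cite{lopez}, in the
Frobenius norm.

Section~\ref{sec:prelim} collects the tools. Sections~\ref{sec:model}
and~\ref{sec:problem} describe the model and the reach-avoid task, and
Section~\ref{sec:control} the controller. Section~\ref{sec:stability} proves the
main theorem and its consequences, and Section~\ref{sec:conclusion} concludes.
The three auxiliary statements are proved in the Appendix. No result of
\cite{serry} is used.

\section{Preliminaries}\label{sec:prelim}
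We write $\norm{\cdot}$ for the Euclidean norm and for the matrix norm it induces,
$\mathbb{B}_3$ for the closed unit ball of $\R^3$, $\Id$ for the identity matrix,
and $1_3$ for the vector of ones. Absolute values of vectors and inequalities
between them are componentwise. Throughout, $I\subseteq\R_+=[0,\infty)$ is an
interval containing $0$.

\subsection{Positive definite matrices}
Let $\mathcal{S}^n_{++}$ be the set of symmetric positive definite $n\times n$
matrices, and let $\lmin$ denote the least eigenvalue. Each
$M\in\mathcal{S}^n_{++}$ defines a norm
$\norm{z}_M:=\sqrt{z\T Mz}=\norm{M^{1/2}z}$. For any matrix $K$ with $n$ columns
and any symmetric $W$, substituting $z=M^{-1/2}(M^{1/2}z)$ gives
\begin{equation}\label{eq:norms}
\norm{Kz}\le\norm{KM^{-1/2}}\,\norm{z}_M,\qquad
z\T Wz\ge\lmin(M^{-1/2}WM^{-1/2})\,\norm{z}_M^2 .
\end{equation}

\subsection{Rotations and skew-symmetric matrices}
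For $x\in\R^3$, the skew-symmetric matrix $\hat x$ is defined by
$\hat xy=x\times y$, and $\vee$ inverts the map $x\mapsto\hat x$. For
$x,y\in\R^3$ and a rotation $G\in\SO$, we have the familiar identities
\begin{equation}\label{eq:hat}
\norm{\hat x}=\norm{x},\qquad \tr(\hat x\hat y)=-2\,x\cdot y,\qquad
\hat xG=G\,\widehat{G\T x}.
\end{equation}

\subsection{Integral and differential inequalities}
The first lemma is the Gr\"onwall--Bellman inequality \cite{bellman}, with a
nondecreasing free term.

\begin{lemma}[proved in the Appendix]\label{lem:bellman}
Let $u,h,q\colon I\to\R_+$ be continuous, with $h$ nondecreasing. If
$u(t)\le h(t)+\int_0^tq(s)u(s)\dd s$ on $I$, then
$u(t)\le h(t)\exp\int_0^tq(s)\dd s$ on $I$.
\end{lemma}

The second concerns an oscillator with inertia $N$, stiffness $k$, and damping $b$.

\begin{lemma}[proved in the Appendix]\label{lem:osc}
Let $N\in\mathcal{S}^3_{++}$, $\lambda=\lmin(N)$, $k,b>0$, $\rho\ge1$, and
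$0<c<\min\bigl(\sqrt{k\lambda},\frac{4\lambda kb}{b^2+4\lambda k}\bigr)$. Then the
matrices
\[
M(\rho):=\frac12\begin{pmatrix}\rho k\Id&c\Id\\ c\Id&N\end{pmatrix},\qquad
W:=\begin{pmatrix}ckN^{-1}&\frac{cb}{2}N^{-1}\\[2pt]
\frac{cb}{2}N^{-1}&(b-c)\Id\end{pmatrix}
\]
are positive definite. Let $z=(\xi,\eta)\colon I\to\R^3\times\R^3$ and
$U\colon I\to\R$ be differentiable, with
\begin{equation}\label{eq:osc}
\dot U=\xi\cdot\eta,\qquad \norm{\dot\xi}\le\norm{\eta},\qquad
N\dot\eta=-k\xi-b\eta .
\end{equation}
\begin{enumerate}
\item[(a)] The energy $E:=kU+\frac12\eta\T N\eta$ is nonincreasing.
\item[(b)] If $\norm{\xi}^2\le2U\le\rho\norm{\xi}^2$ on $I$, then
$H:=E+c\,\xi\cdot\eta$ satisfies, on $I$,
\[
\norm{z}_{M(1)}^2\le H\le\norm{z}_{M(\rho)}^2,\qquad H(t)\le H(0)\e{-\mu t},
\quad\text{where }\mu:=\lmin\bigl(M(\rho)^{-1/2}WM(\rho)^{-1/2}\bigr).
\]
\end{enumerate}
\end{lemma}

\section{Quadrotor Model}\label{sec:model}
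The vehicle has mass $m>0$, inertia matrix $J\in\mathcal{S}^3_{++}$, position $p$,
velocity $v$, attitude $R\in\SO$, and body angular velocity $\omega$. Its inputs
are the thrust $f\in\R$ and the torque $\tau\in\R^3$. With gravitational
acceleration $g$ and $e_3=(0,0,1)\T$,
\begin{equation}\label{eq:model}
\dot p=v,\qquad m\dot v=-mge_3+fRe_3,\qquad \dot R=R\hat\omega,\qquad
J\dot\omega=-\omega\times J\omega+\tau .
\end{equation}

\section{Problem Formulation}\label{sec:problem}
We are given an operating domain $\cX_{\mathrm o}$, an unsafe set
$\cX_{\mathrm u}$, and a target $\cX_{\mathrm t}$ in $\R^3$, together with limits
$v_{\max}\in\R^3_+$ and $f_{\max}\in\R_+$. The reach-avoid task with horizon $T>0$
is
\begin{equation}\label{eq:task}
p(t)\in\cX_{\mathrm o}\setminus\cX_{\mathrm u},\quad |v(t)|\le v_{\max},\quad
|f(t)|\le f_{\max}\quad(t\in[0,T]),\qquad p(T)\in\cX_{\mathrm t}.
\end{equation}
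We seek conditions on a reference position $p_d$ and on the initial state under
which tracking $p_d$ achieves \eqref{eq:task}. The numerical construction of
$p_d$ is treated in \cite[Section~VII]{serry} and is not revisited here.

\section{Geometric Control and Error Dynamics}\label{sec:control}
Fix arbitrary gains $k_p,k_v,k_R,k_\omega>0$ and a $C^4$ reference
$p_d\colon I\to\R^3$ that satisfies, for some $a_{\max}\in\R^3_+$,
\begin{equation}\label{eq:acc}
|ge_3+\ddot p_d(t)|\le a_{\max},\qquad t\in I .
\end{equation}
We use the controller of \cite{lee-cdc} in the form adopted in \cite{serry}. The
translational errors and the desired force are
\[
e_p:=p-p_d,\qquad e_v:=v-\dot p_d,\qquad
F_d:=-k_pe_p-k_ve_v+mge_3+m\ddot p_d .
\]
The controller is nonsingular when
\begin{equation}\label{eq:nonsing}
\norm{F_d}+F_{d,3}>0 .
\end{equation}
In that case, with $n:=F_d/\norm{F_d}$, the desired attitude and angular velocity
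are given by
\[
R_d:=\begin{pmatrix}
n_3+\frac{n_2^2}{1+n_3}&-\frac{n_1n_2}{1+n_3}&n_1\\[3pt]
-\frac{n_1n_2}{1+n_3}&n_3+\frac{n_1^2}{1+n_3}&n_2\\[3pt]
-n_1&-n_2&n_3\end{pmatrix}\in\SO,\qquad \hat\omega_d:=R_d\T\dot R_d .
\]
All we need from this formula is that $R_d$ is smooth in $F_d$ and that
$F_d=\norm{F_d}R_de_3$. In terms of $G:=R_d\T R$, the rotational errors and the
control laws are
\begin{gather}
e_R:=\tfrac12(G-G\T)^\vee,\qquad e_\omega:=\omega-G\T\omega_d,\qquad
\Psi:=\tfrac12\tr(\Id-G),\nonumber\\
f=F_d\cdot Re_3,\qquad
\tau=-k_Re_R-k_\omega e_\omega+\omega\times J\omega
-J(\hat\omega G\T\omega_d-G\T\dot\omega_d).\label{eq:control}
\end{gather}
By a \emph{solution} we mean a solution of \eqref{eq:model}, \eqref{eq:control}
along which \eqref{eq:nonsing} holds.

\section{Stability Analysis}\label{sec:stability}
The following proposition contains all the geometry that we use.

\begin{proposition}[proved in the Appendix]\label{prop:errors}
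Along any solution, with $\Delta_f:=fRe_3-F_d$,
\begin{gather}
\dot e_p=e_v,\qquad m\dot e_v=-k_pe_p-k_ve_v+\Delta_f,\label{eq:trans}\\
\dot\Psi=e_R\cdot e_\omega,\qquad\norm{\dot e_R}\le\norm{e_\omega},\qquad
J\dot e_\omega=-k_Re_R-k_\omega e_\omega,\label{eq:rot}\\
\Psi\ge0,\qquad\norm{e_R}^2=\Psi(2-\Psi),\qquad
\norm{\Delta_f}\le\sqrt{2\Psi}\,\norm{F_d}.\label{eq:geom}
\end{gather}
\end{proposition}

We can now state and prove the main theorem.

\begin{theorem}[{\cite[Theorem~11]{serry}}]\label{thm:main}
Assume \eqref{eq:acc}. Let $\alpha_\psi\in(0,1)$ and $\oP\in(0,2)$, and consider a
solution over $I$ with
\begin{equation}\label{eq:init}
\Psi(0)\le\alpha_\psi\oP,\qquad
\tfrac12e_\omega\T(0)Je_\omega(0)\le k_R(1-\alpha_\psi)\oP .
\end{equation}
Put $\rho:=2/(2-\oP)$, choose
\begin{equation}\label{eq:c}
0<c_1<\min\Bigl(\sqrt{k_pm},\frac{4mk_pk_v}{k_v^2+4mk_p}\Bigr),\qquad
0<c_2<\min\Bigl(\sqrt{k_R\lmin(J)},
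\frac{4\lmin(J)k_Rk_\omega}{k_\omega^2+4\lmin(J)k_R}\Bigr),
\end{equation}
and define
\begin{gather*}
M_1:=\frac12\begin{pmatrix}k_p\Id&c_1\Id\\c_1\Id&m\Id\end{pmatrix},\quad
M_{2,1}:=\frac12\begin{pmatrix}k_R\Id&c_2\Id\\c_2\Id&J\end{pmatrix},\quad
M_{2,2}:=\frac12\begin{pmatrix}\rho k_R\Id&c_2\Id\\c_2\Id&J\end{pmatrix},\\
W_1:=\begin{pmatrix}\frac{c_1k_p}{m}\Id&\frac{c_1k_v}{2m}\Id\\[2pt]
\frac{c_1k_v}{2m}\Id&(k_v-c_1)\Id\end{pmatrix},\quad
W_2:=\begin{pmatrix}c_2k_RJ^{-1}&\frac{c_2k_\omega}{2}J^{-1}\\[2pt]
\frac{c_2k_\omega}{2}J^{-1}&(k_\omega-c_2)\Id\end{pmatrix}.
\end{gather*}
With $z_1:=(e_p,e_v)$ and $z_2:=(e_R,e_\omega)$, let
\[
V_1:=z_1\T M_1z_1,\qquad
V_2:=\tfrac12e_\omega\T Je_\omega+k_R\Psi+c_2e_R\cdot e_\omega,\qquad V:=V_1+V_2 .
\]
Then the five matrices are positive definite and, for all $t\in I$,
\begin{gather}
z_2\T M_{2,1}z_2\le V_2\le z_2\T M_{2,2}z_2,\qquad
V_2(t)\le V_2(0)\e{-2\beta t},\label{eq:V2}\\
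\sqrt{V(t)}\le\cL(V_1(0),V_2(0),t).\label{eq:V}
\end{gather}
Here
\begin{gather*}
\cL(x,y,t):=\e{\frac{\alpha_1\sqrt y}{2\beta}}\,\e{-\frac{\alpha_0}{2}t}
\Bigl(\sqrt{x+y}+\frac{\alpha_2\sqrt y}{2}
\int_0^t\e{(\frac{\alpha_0}{2}-\beta)s}\dd s\Bigr),\\
\beta:=\tfrac12\lmin(M_{2,2}^{-1/2}W_2M_{2,2}^{-1/2}),\qquad
\alpha_0:=\min\bigl(\lmin(M_1^{-1/2}W_1M_1^{-1/2}),2\beta\bigr),\\
\alpha_1:=\ell\sigma\kappa\sqrt\rho,\qquad
\alpha_2:=m\norm{a_{\max}}\sigma\kappa\sqrt\rho,\\
\ell:=\norm{[k_p\Id,k_v\Id]M_1^{-1/2}},\qquad
\sigma:=\norm{[\tfrac{c_1}{m}\Id,\Id]M_1^{-1/2}},\qquad
\kappa:=\norm{[\Id,0]M_{2,1}^{-1/2}} .
\end{gather*}
\end{theorem}

\begin{proof}
The five matrices are those of Lemma~\ref{lem:osc} for
$(N,k,b,c)=(m\Id,k_p,k_v,c_1)$ and $(J,k_R,k_\omega,c_2)$. They are thus positive
definite, and $\beta,\alpha_0>0$. Write $x=V_1(0)$ and $y=V_2(0)$.

\emph{Attitude.} By \eqref{eq:rot}, the functions
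$(\xi,\eta,U)=(e_R,e_\omega,\Psi)$ satisfy \eqref{eq:osc}. Lemma~\ref{lem:osc}(a)
and \eqref{eq:init} give $k_R\Psi\le E(0)\le k_R\oP$, so
$\norm{e_R}^2\le2\Psi\le\rho\norm{e_R}^2$ by \eqref{eq:geom}. Now
Lemma~\ref{lem:osc}(b) is \eqref{eq:V2}, and with \eqref{eq:norms} we obtain
\begin{equation}\label{eq:angle}
\sqrt{2\Psi(t)}\le\sqrt\rho\,\norm{e_R(t)}
\le\kappa\sqrt\rho\,\sqrt y\,\e{-\beta t}.
\end{equation}

\emph{Position.} Write \eqref{eq:trans} as $\dot z_1=Az_1+B\Delta_f$, with $A$
constant and $B=[0,m^{-1}\Id]\T$. Then
\begin{equation}\label{eq:voc}
z_1(t)=\e{At}z_1(0)+\int_0^t\e{A(t-s)}B\Delta_f(s)\dd s .
\end{equation}
Every unforced motion $(\xi,\eta)=\e{At}\zeta$ satisfies \eqref{eq:osc} with
$2U=\norm{\xi}^2$. Lemma~\ref{lem:osc}(b), with $1$ in place of $\rho$, gives
\[
\norm{\e{At}\zeta}_{M_1}\le\e{-\frac{\alpha_0}{2}t}\norm{\zeta}_{M_1},\qquad
\zeta\in\R^6,\ t\ge0 .
\]
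Since $2B\T M_1=[\frac{c_1}{m}\Id,\Id]$, we have $\norm{M_1^{1/2}B}=\sigma/2$. Also,
$\norm{F_d}\le\ell\sqrt{V_1}+m\norm{a_{\max}}$ by \eqref{eq:norms} and
\eqref{eq:acc}. Hence \eqref{eq:geom} and \eqref{eq:angle} yield
\[
\norm{B\Delta_f(s)}_{M_1}\le\frac{\sqrt y}{2}\,\e{-\beta s}
\bigl(\alpha_1\sqrt{V_1(s)}+\alpha_2\bigr).
\]
Taking $M_1$-norms in \eqref{eq:voc}, we find that
$u(t):=\e{\frac{\alpha_0}{2}t}\sqrt{V_1(t)}$ satisfies
\[
u(t)\le\sqrt x+\varphi(t)+\int_0^t\frac{\alpha_1\sqrt y}{2}\,\e{-\beta s}u(s)\dd s,
\qquad
\varphi(t):=\frac{\alpha_2\sqrt y}{2}\int_0^t\e{(\frac{\alpha_0}{2}-\beta)s}\dd s .
\]
The integral of the kernel is at most $\alpha_1\sqrt y/(2\beta)$. Put
$\gamma(t):=\e{\frac{\alpha_1\sqrt y}{2\beta}}\e{-\frac{\alpha_0}{2}t}$, and note
that $\gamma(t)\ge\e{-\beta t}$. Lemma~\ref{lem:bellman} and \eqref{eq:V2} give,
respectively,
\begin{equation}\label{eq:separate}
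\sqrt{V_1}\le\gamma\,(\sqrt x+\varphi),\qquad\sqrt{V_2}\le\gamma\sqrt y .
\end{equation}
By the triangle inequality in $\R^2$,
$\sqrt V\le\gamma\,\norm{(\sqrt x+\varphi,\sqrt y)}
\le\gamma\,(\sqrt{x+y}+\varphi)$, which is \eqref{eq:V}.
\end{proof}

\begin{remark}
We have kept the energy and cross-term computation of \cite{lee,serry}, and
perform it once, in Lemma~\ref{lem:osc}. The following parts of the proof in
\cite{serry} are no longer needed:
\begin{itemize}
\item the estimates of $\dot V_1$ and $\dot V$ along the coupled motion, the two
Bernoulli-type lemmas (Lemmas~5 and~6 there), and the argument for $V=0$;
\item the matrix $\mathcal C$ in $\dot e_R=\mathcal Ce_\omega$ and the computation
of its singular values (Lemma~8 there);
\item the Euler--Rodrigues expansions, including the entrywise computation of the
thrust misalignment (Lemmas~3, 9, and~10 there).
\end{itemize}
\end{remark}

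\begin{remark}
The proof gives slightly more. First, \eqref{eq:separate} bounds $V_1$ on its own,
a refinement that is also pursued in \cite{yuan}. Second, the factor $\sqrt\rho$
can be deleted from $\alpha_1$ and $\alpha_2$. Indeed, $\kappa^2$ is the norm of the
upper left block $2(k_R\Id-c_2^2J^{-1})^{-1}$ of $M_{2,1}^{-1}$, so
$2/\kappa^2=k_R-c_2^2/\lmin(J)$. Minimizing $V_2$ over $e_\omega$ and using
$\norm{e_R}^2\le2\Psi$ gives
$V_2\ge k_R\Psi-\frac12c_2^2e_R\T J^{-1}e_R\ge2\Psi/\kappa^2$. We may therefore use
$\sqrt{2\Psi(t)}\le\kappa\sqrt y\,\e{-\beta t}$ in place of \eqref{eq:angle}.
\end{remark}

In the rest of this section, we keep the parameters and notation of
Theorem~\ref{thm:main} and recover the consequences drawn from it in \cite{serry}.
The deductions follow that paper in outline.

\subsection{Local exponential stability}
Under \eqref{eq:init}, we have $\norm{e_R(0)}^2\le2\alpha_\psi\oP$ and
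$\norm{e_\omega(0)}^2\le2k_R(1-\alpha_\psi)\oP/\lmin(J)$. Hence
\begin{equation}\label{eq:V2bar}
V_2(0)\le\oV_2:=
\Bigl(k_R+2c_2\sqrt{k_R\alpha_\psi(1-\alpha_\psi)/\lmin(J)}\Bigr)\oP .
\end{equation}
As $\alpha_0\le2\beta$, the integral in $\cL$ is at most $t$, and \eqref{eq:V} gives
\[
\sqrt{V(t)}\le\exp\Bigl(\frac{\alpha_1\oV_2^{1/2}}{2\beta}\Bigr)
\Bigl(1+\frac{\alpha_2t}{2}\Bigr)\e{-\frac{\alpha_0}{2}t}\sqrt{V(0)} .
\]
By \eqref{eq:V2}, $V$ lies between two positive definite quadratic forms in
$z=(z_1,z_2)$. So for any positive gains and any $\nu\in(0,\alpha_0/2)$, there is a
constant $C$ such that $\norm{z(t)}\le C\e{-\nu t}\norm{z(0)}$ along every solution
covered by Theorem~\ref{thm:main}.

\subsection{Uniform bounds}
The function $\cL$ is continuous, nonnegative, and nondecreasing in $x$ and $y$,
and it tends to $0$ as $t\to\infty$. Thus $\cL_u(x,y):=\max_{t\ge0}\cL(x,y,t)$
exists and is nondecreasing in both arguments. The same is true of
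\[
\cL_p:=\norm{[\Id,0]M_1^{-1/2}}\,\cL_u,\qquad
\cL_v:=\norm{[0,\Id]M_1^{-1/2}}\,\cL_u,\qquad \cL_f:=\ell\,\cL_u .
\]
Combining \eqref{eq:norms}, \eqref{eq:V}, and $V_1\le V$ gives the following.

\begin{corollary}\label{cor:uniform}
Under the hypotheses of Theorem~\ref{thm:main}, we have $\norm{e_p}\le\cL_p$,
$\norm{e_v}\le\cL_v$, and $\norm{k_pe_p+k_ve_v}\le\cL_f$ on $I$, with the right-hand
sides evaluated at $(V_1(0),V_2(0))$.
\end{corollary}

\subsection{Well-definedness and the reach-avoid guarantee}
When \eqref{eq:init} is imposed on an initial state, it presupposes
\eqref{eq:nonsing} at $t=0$, since $\Psi(0)$ is otherwise undefined.

\begin{theorem}[{\cite[Theorem~12]{serry}}]\label{thm:exist}
Assume \eqref{eq:acc}, \eqref{eq:init}, and \eqref{eq:c}. Suppose that
$m\ddot p_{d,3}\ge\cL_f(V_1(0),V_2(0))-mg+\varepsilon$ on $I$ for some
$\varepsilon>0$. Then the solution exists over all of $I$, satisfies
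\eqref{eq:nonsing} there, and obeys the bounds of Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
Let $\mathcal D$ be the relatively open set of points $(t,p,v,R,\omega)$, $t\in I$,
at which \eqref{eq:nonsing} holds. By \eqref{eq:trans}, $\dot F_d$ is a function of
$(t,p,v,R)$. Hence so is $\omega_d$, and $\dot\omega_d$ is a function of
$(t,p,v,R,\omega)$. Since $p_d$ is $C^4$, the closed-loop vector field on
$\mathcal D$ is continuous, and it is locally Lipschitz in the state.

Suppose that the maximal solution does not cover $I$. By the continuation theorem
\cite[Chapter~II]{hartman}, it is then defined on some $[0,t^*)$ with $t^*\in I$,
and its graph lies in no compact subset of $\mathcal D$. On $[0,t^*)$, however,
Theorem~\ref{thm:main} bounds $z_1$ and $z_2$, and Corollary~\ref{cor:uniform} gives
$F_{d,3}\ge\varepsilon$. So $(t,p,v,R)$ stays in a compact set on which
\eqref{eq:nonsing} holds. On that set $\omega_d$ is bounded by continuity, so
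$\omega=e_\omega+G\T\omega_d$ is bounded too. This is a contradiction.
\end{proof}

\begin{theorem}[{\cite[Theorem~13]{serry}}]
Let $I=[0,T]$ and $\oV_1,\varepsilon>0$, and evaluate $\cL_p,\cL_v,\cL_f$ at
$(\oV_1,\oV_2)$. Assume \eqref{eq:acc}, \eqref{eq:c}, and, for all $t\in I$,
\begin{gather*}
p_d(t)+\cL_p\mathbb B_3\subseteq\cX_{\mathrm o}\setminus\cX_{\mathrm u},\qquad
p_d(T)+\cL_p\mathbb B_3\subseteq\cX_{\mathrm t},\qquad
|\dot p_d(t)|\le v_{\max}-\cL_v1_3,\\
m\ddot p_{d,3}(t)\ge\cL_f-mg+\varepsilon,\qquad m\norm{a_{\max}}+\cL_f\le f_{\max}.
\end{gather*}
Then, from every initial state with \eqref{eq:init} and $V_1(0)\le\oV_1$, the
solution exists over $[0,T]$ and satisfies \eqref{eq:nonsing} and \eqref{eq:task}.
\end{theorem}

\begin{proof}
By \eqref{eq:V2bar} and monotonicity, Theorem~\ref{thm:exist} applies, and the
bounds of Corollary~\ref{cor:uniform} hold at $(\oV_1,\oV_2)$. Thus
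$p\in p_d+\cL_p\mathbb B_3$, $|v|\le|\dot p_d|+\cL_v1_3$, and
$|f|\le\norm{F_d}\le\cL_f+m\norm{a_{\max}}$. The hypotheses now give \eqref{eq:task}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We derived the tracking error theorem of \cite{serry}, with its hypotheses and
constants unchanged, from one oscillator computation and one linear integral
inequality. The proof also explains the shape of $\cL$. Its first term bounds the
free response, and its second bounds the response to the misdirected feedforward
force. Their common factor $\e{\alpha_1\sqrt y/(2\beta)}$ accounts for the
misdirected feedback force.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:bellman}}
Fix $t\in I$ and let $w(r):=h(t)+\int_0^rq(s)u(s)\dd s$ for $r\in[0,t]$. Then
$u\le w$, so $\dot w\le qw$, and $w(r)\exp(-\int_0^rq)$ is nonincreasing. Hence
$u(t)\le w(t)\le h(t)\exp\int_0^tq$. \qed

\subsection*{Proof of Lemma~\ref{lem:osc}}
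For any $z=(\xi,\eta)\in\R^6$, completing the square in $\xi$ gives
\begin{align*}
2z\T M(\rho)z&\ge k\,\norm{\xi+\tfrac ck\eta}^2
+\bigl(\lambda-\tfrac{c^2}{k}\bigr)\norm{\eta}^2,\\
z\T Wz&\ge ck\,\norm{\xi+\tfrac b{2k}\eta}_{N^{-1}}^2
+\bigl(b-c-\tfrac{cb^2}{4k\lambda}\bigr)\norm{\eta}^2 .
\end{align*}
The upper bounds on $c$ say exactly that the two coefficients of $\norm{\eta}^2$
are positive. So both matrices are positive definite. From \eqref{eq:osc} we get
$\dot E=-b\norm{\eta}^2$, which proves (a), and
\[
\dot H=\dot E+c\,\dot\xi\cdot\eta+c\,\xi\cdot\dot\eta
\le-(b-c)\norm{\eta}^2-c\,\xi\T N^{-1}(k\xi+b\eta)=-z\T Wz .
\]
In (b), the two-sided bound on $H$ is obtained by inserting the bounds on $U$ into
the definition of $H$. With \eqref{eq:norms}, it gives
$\dot H\le-\mu\norm{z}^2_{M(\rho)}\le-\mu H$, so $\e{\mu t}H(t)$ is nonincreasing.
\qed

\subsection*{Proof of Proposition~\ref{prop:errors}}
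Equation \eqref{eq:trans} follows from \eqref{eq:model} and the definition of $F_d$.

By \eqref{eq:hat}, $\dot G=G\hat\omega-\hat\omega_dG=G\hat e_\omega$. The matrix
$\hat e_R$ is the skew-symmetric part of $G$, and the product of a symmetric and a
skew-symmetric matrix has zero trace. Therefore
\[
\dot\Psi=-\tfrac12\tr(G\hat e_\omega)=-\tfrac12\tr(\hat e_R\hat e_\omega)
=e_R\cdot e_\omega,\qquad
\norm{\dot e_R}=\tfrac12\norm{\dot G-\dot G\T}\le\norm{\dot G}=\norm{e_\omega}.
\]
Since $e_\omega\times G\T\omega_d=\omega\times G\T\omega_d$, the derivative of
$G\T\omega_d$ is $G\T\dot\omega_d-\hat\omega G\T\omega_d$. So \eqref{eq:model} and
\eqref{eq:control} read
$J\dot\omega=-k_Re_R-k_\omega e_\omega+J\frac{\mathrm d}{\mathrm dt}(G\T\omega_d)$.
This completes \eqref{eq:rot}.

The rotation $G$ is unitarily diagonalizable, with eigenvalues $1$ and
$\e{\pm\mathrm i\theta}$. Hence
\[
\Psi=1-\cos\theta,\qquad \norm{e_R}=\tfrac12\norm{G-G^{-1}}=|\sin\theta|,\qquad
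\norm{R-R_d}=\norm{G-\Id}=|\e{\mathrm i\theta}-1|=\sqrt{2\Psi},
\]
which gives the first two claims of \eqref{eq:geom}. Finally, $fRe_3$ is the point
of the line spanned by $Re_3$ that is nearest to $F_d=\norm{F_d}R_de_3$. Comparing
it with the point $\norm{F_d}Re_3$ of the same line, we get
\[
\norm{\Delta_f}\le\norm{F_d}\,\norm{(R-R_d)e_3}\le\sqrt{2\Psi}\,\norm{F_d},
\]
which is the last claim. \qed

\end{document}
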